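# How Many Teams of Invalid Instruments Can Be Tolerated? Sharp Limits for Inference without Valid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust instrumental-variable (IV) methods usually require the valid instruments to form a majority or a plurality. TEAM-IV (Alberding and Breheny, 2026) tries to go further by grouping instruments with similar direct effects. We determine what such a grouping can deliver. Suppose that the direct effects of $L$ instruments take $m$ unknown values. The values need not be separated, none need be zero, and team membership may depend on instrument strength. The causal effect is identified for all distinct strengths exactly when $m^2<L$. Let $H$ be the spread of the strengths, in standard errors. For normal errors, a well-conditioned design and every $m$ up to a constant multiple of $\sqrt L$, we prove that uniformly valid confidence sets have finite worst-case length if and only if $H$ is at least of order
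$$H^\star=\frac{m^2L^{-1/(4m)}}{\sqrt{m\wedge\log L}} .$$
When $H\gtrsim m^2\sqrt{\log L}$, the optimal length and the minimax estimation error both have order $\rho/H$, where
$$\rho=\Big(1+\frac{m^2}{\log L}\Big)\frac{L^{-1/(4m-2)}}{\sqrt{m\wedge\log L}} .$$
The constants do not depend on $m$, $L$ or the sample size. The optimal confidence set allows correlated instruments and an unknown error covariance, and it keeps its coverage however weak the instruments are.

## 1. Introduction

### 1.1 Instrumental Variables and Invalid Instruments

In the linear IV model, instrument $j$ has coefficient $\gamma_j$ in the regression of the exposure and coefficient $\Gamma_j=\beta\gamma_j+\alpha_j$ in the regression of the outcome. Here $\beta$ is the causal effect and $\alpha_j$ is a direct effect. The instrument is *valid* if $\alpha_j=0$. The two regressions do not separate $\beta$ from $\boldsymbol\alpha$, so some restriction on $\boldsymbol\alpha$ is needed. In Mendelian randomization, where pleiotropy is widespread, one would like a restriction that asks for few valid instruments.

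### 1.2 Existing Methods and TEAM-IV

One family of methods assumes a valid majority (Kang et al., 2016) or plurality (Guo et al., 2018; Windmeijer et al., 2021). Recent inference procedures keep conditions of this type (Guo, 2023; Mei et al., 2026; Burman et al., 2026). A second family assumes that direct effects are uncorrelated with strengths (Bowden et al., 2015; Kolesár et al., 2015).

Alberding and Breheny (2026) propose TEAM-IV for settings with as few as two valid instruments. Their analysis takes the direct effects to have finitely many levels. We call the instruments at one level a *team*. They prove that the ordering and sign-classification steps of their algorithm keep the valid team together when all strengths equal some $\gamma_0$. In that regime the teams do not identify $\beta$, because $(\beta+t/\gamma_0,\boldsymbol\alpha-t\mathbf 1)$ fits equally well for every $t$. Their simulations use unequal strengths. This leaves open whether team structure can replace validity, how unequal the strengths must be, and how many teams can be allowed.

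Two other literatures are close. Regression with grouped intercepts has been studied under separation of the groups and with exactly observed regressors (Bonhomme and Manresa, 2015; Ma and Huang, 2017). Hennig (2000) relates the identifiability of clusterwise regression to the geometry of the design points. For mixtures without a regressor, Heinrich and Kahn (2018) found the exponent $1/(4m-2)$ for estimating an $m$-point mixing distribution, and Wu and Yang (2020) developed a moment approach that allows $m$ to grow.

### 1.3 Overview

With $m$ teams, the points $(\gamma_j,\Gamma_j)$ lie on $m$ parallel lines of slope $\beta$. A rival explanation is a second family of $m$ parallel lines. The families cross at $m^2$ points, and these can be spread evenly, like the marks of a vernier scale. This is the source of the factor $m^2$ in our results.

With noise, the two explanations can also imitate each other away from the crossings. We limit this by applying Cartan's lemma (Levin, 1996) to the crossings. Outside a small set of strengths, the families cannot alternate rapidly, so a slowly growing entire function separates them. Such a function can be deconvolved at a controlled cost.

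We borrow several tools. These are minimum-distance fitting, tests between convex sets (Le Cam, 1973; Birgé, 1983), splitting data by adding noise (Rasines and Young, 2023), and the sign-changing polynomials, quadrature and moment bounds used by Wu and Yang (2020).

### 1.4 Contributions

We prove two sharp results, each for every number of teams up to the order of the identification limit $\sqrt L$. The first is the weak-instrument threshold $H^\star$. For $m=1$ it reduces to $L^{-1/4}$, the familiar boundary for many weak instruments (Mikusheva and Sun, 2022). The second is the optimal length $\rho/H$ for well-spread strengths. Its exponent in $L$ is the one known from finite mixtures. Its dependence on $m$ changes at $m\asymp\sqrt{\log L}$ and again at $m\asymp\log L$.

For bounded $m$, we obtain the optimal length at every $H$ above the threshold. For growing $m$ and $H^\star\lesssim H\lesssim m^2\sqrt{\log L}$, our length bounds differ by a factor of order at most $m^2\wedge\log L$. We have not closed that gap.

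## 2. Model and Method

Let $\mathbf Z$ be a fixed $n\times L$ matrix of full column rank, with $n\ge4L$. We observe
$$\mathbf d=\mathbf Z\boldsymbol\gamma+\boldsymbol\nu,\qquad \mathbf y=\mathbf d\beta+\mathbf Z\boldsymbol\alpha+\boldsymbol\epsilon .$$
The pairs $(\nu_i,\epsilon_i)$ are independent $\mathcal N(0,\Sigma)$. The matrix $\Sigma$ is unknown and positive definite, with diagonal entries $\sigma_\nu^2,\sigma_\epsilon^2$. Write
$$\theta_j=(\gamma_j,\Gamma_j),\qquad \Omega=\operatorname{Cov}\{(\nu_i,\beta\nu_i+\epsilon_i)^\top\},\qquad N=\lambda_{\min}(\mathbf Z^\top\mathbf Z).$$

Fix $\zeta\in(0,0.1]$ and $p\in(0,0.01]$. Constants $c,C>0$ depend only on $\zeta$ and $p$, and may change between lines. Except in Proposition 2.1, we assume $1\le m\le c\sqrt L$. In particular $L$ is large, $m^2+1\le pL$, and $\sqrt L\le pL/2$.

**Assumption 1 (Teams).** Some set of at most $m$ real numbers contains all but at most $\sqrt L$ of the direct effects $\alpha_1,\dots,\alpha_L$.

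**Assumption 2 (Spread $h$).** There is an interval $J$ of length $h$ with the following property. For every union $E$ of at most $pL$ intervals with total length at most $ph$, at least $pL$ of the $\gamma_j$ lie in $J\setminus E$.

The standardized spread is
$$H=h\sqrt N/\sigma_\nu .$$
Coverage will require only Assumption 1.

Independent uniform strengths on $J$, as in the TEAM-IV simulations, satisfy Assumption 2 with probability at least $0.94$. Indeed, each spacing is shorter than $h/(50L)$ with probability at most $1/50$. By Markov's inequality, with probability at least $0.94$ there are at most $L/3$ such spacings. Any admissible $E$ then covers at most $pL+50pL+L/3\le0.85L$ points.

### 2.1 Identification

**Proposition 2.1.** Suppose that the $\gamma_j$ are distinct and that at least $q$ of the $\alpha_j$ are known to lie in some set of $m$ values. If $2q-L>m^2$, then $\beta$ is identified. If $2q-L\le m^2$, there are parameters with distinct nonzero strengths at which it is not.

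*Proof.* Two explanations with different slopes share at least $2q-L$ of the points $\theta_j$. These points are distinct, and each is one of at most $m^2$ crossings. This proves the first claim.

For the second, let $A=\{m,2m,\dots,m^2\}$ and $B=\{0,\dots,m-1\}$. The differences $a-b$ are $1,\dots,m^2$. Put $r=\max(2q-L,0)$ instruments at distinct points $(a-b,a)$. Give the others distinct strengths above $m^2$. Place $q-r$ of them on the line $\Gamma=m$, and place the rest, at least $q-r$, on $\Gamma=\gamma$. Both $\beta=0$ and $\beta=1$ satisfy the restriction, and with a common $\Omega$ they give the same distribution. ∎

### 2.2 Constructing independent points

Our confidence set first converts the data into independent noisy copies of the $\theta_j$. It then keeps each slope for which some $m$ parallel lines fit these copies.

In an orthonormal basis of $\operatorname{col}(\mathbf Z)^\perp$, the residuals of $(\mathbf d,\mathbf y)$ form $n-L$ independent $\mathcal N(0,\Omega)$ rows. They are independent of the least-squares estimates $(\hat{\boldsymbol\gamma},\hat{\boldsymbol\Gamma})$. Let $\mathbf R_1,\mathbf R_2$ be disjoint blocks of $L$ rows, and let $\hat\Omega$ be the average outer product of the remaining rows. Set
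$$\mathbf W=(\hat{\boldsymbol\gamma},\hat{\boldsymbol\Gamma})+\{N^{-1}\mathbf I-(\mathbf Z^\top\mathbf Z)^{-1}\}^{1/2}\mathbf R_1,\qquad \mathbf W^\pm=\mathbf W\pm N^{-1/2}\mathbf R_2 .$$
The rows $W_j$ are independent $\mathcal N(\theta_j,\Omega/N)$. The $2L$ rows $W_j^\pm$ are independent $\mathcal N(\theta_j,2\Omega/N)$.

### 2.3 Fitting few teams

"Few teams" will mean $m\le c_0\log L$, where the constant $c_0\le1$ is fixed in Appendix C. Let $\mathcal R$ be the class of intersections of at most four half-planes, and write $\|\sigma\|_{\mathcal R}=\sup_{R\in\mathcal R}|\sigma(R)|$. Let $P_L$ be the empirical distribution of the $W_j$.

The confidence set $\mathcal C$ consists of those $\beta'$ for which some probability measure $\mu'$, supported on $m$ lines of slope $\beta'$, satisfies
$$\|P_L-\mu'*\mathcal N(0,\hat\Omega/N)\|_{\mathcal R}\le C_1L^{-1/2}.$$
The constant $C_1$ is fixed in Appendix A.

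### 2.4 Fitting many teams

For $m>c_0\log L$ we use a richer class of tests. Measure distance in the Euclidean norm that standardizes $2\hat\Omega/N$. Let $\mathcal G$ be a $1/L$-net, with at most $CL^5$ points, of the union of the balls of radius $L$ about the $W_j^+$.

The *trace* of $m$ parallel lines is the set of points of $\mathcal G$ within $1/L$ of them. Half-planes cut out at most $|\mathcal G|^2+1$ subsets of $\mathcal G$, so there are at most $L^{Cm}$ traces. Empty traces are discarded.

For a trace $S$, define two classes of laws.

- $\mathcal M(S)$ consists of the laws $\mu'*\mathcal N(0,2\hat\Omega/N)$ with $\mu'$ supported within $1/L$ of $S$.
- $\mathcal M_h(S)$ adds the requirement that $\mu'\{\gamma\notin E\}\ge p/2$ for every union $E$ of at most $m^2$ intervals with total length at most $ph$.

These classes are convex, and $\mathcal M_h(S)$ decreases in $h$.

Put $t=L^{-1/5}$. For each pair $(S,S')$, take the union of those $\mathcal M_h(S)$, $h>0$, whose total variation distance from $\mathcal M(S')$ is at least $3t$. This nested union is convex. If it is nonempty, the Hahn–Banach theorem gives a function $f_{S,S'}$ with values in $[0,1]$ whose mean under every law in the union exceeds its mean under every law in $\mathcal M(S')$ by at least $3t$.

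Accept $S'$ if
$$\frac1L\sum_jf_{S,S'}(W_j^-)\le\sup_{P\in\mathcal M(S')}\int f_{S,S'}\,dP+t$$
for every $S$ for which the test is defined. The set $\mathcal C$ consists of the slopes of all families whose trace is accepted. It does not depend on $h$. Rounding $\hat\Omega$ and the net to rational values leaves countably many choices, so the tests can be selected measurably.

## 3. Main Results

Let $H^\star$ and $\rho$ be as in the abstract, and define
$$U=\frac{m^2}{H\sqrt{m\wedge\log L}}\,\{L(1\wedge H)^2\}^{-1/(4m-2)} .$$
If $H\ge H^\star$, then $U\le H^\star/H$. This is immediate for $H\ge1$. For $H<1$ it follows from $U^{2m-1}\le(H^\star/H)^{2m}$.

**Theorem 3.1 (Attainable length).** Under Assumption 1, the following hold together with probability at least $1-\zeta$. The set $\mathcal C$ contains $\beta$. If Assumption 2 also holds, then every $\beta'\in\mathcal C$ satisfies

(a) $|\beta'-\beta|\le C(\sigma_\epsilon/\sigma_\nu)\,U$, provided $H\ge CH^\star$;

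(b) $|\beta'-\beta|\le C(\sigma_\epsilon/\sigma_\nu)\,\rho/H$, provided $H\ge Cm^2\sqrt{\log L}$.

Any point of $\mathcal C$ is therefore an estimator with the same error bounds.

**Theorem 3.2 (Unavoidable length).** Define $H$ using $N=\lambda_{\max}(\mathbf Z^\top\mathbf Z)$. Consider any confidence set, possibly randomized, with coverage at least $1-\zeta$ under Assumption 1. In each case below, there is a parameter satisfying Assumptions 1 and 2, with $\Sigma=\mathbf I$, at which its diameter is at least $\delta$ with probability at least $1/2$:

(a) $H\le cH^\star$, and $\delta$ is any positive number;

(b) $H>0$, and $\delta=c\min(1,\rho/H)$;

(c) $H\le1$, and $\delta=c\,m^{-1/2}\min\{1,H^{-1}(LH^2)^{-1/(4m-2)}\}$.

In cases (b) and (c), every estimator errs by at least $\delta/2$, with probability at least $0.4$, at some parameter satisfying both assumptions with $\sigma_\nu=1$ and $1\le\sigma_\epsilon^2\le2$. All these conclusions persist if at least $v$ instruments are known to be valid, without being named, for any integer $v\le\sqrt L/2$.

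### 3.1 Implications

Suppose that $\mathbf Z^\top\mathbf Z$ has a bounded condition number. Parts (a) of the two theorems then locate the threshold, and parts (b) give the optimal length. Up to constants:

| Number of teams | Threshold $H^\star$ | Length factor $\rho$ |
|---|---|---|
| $m\le\sqrt{\log L}$ | $m^{3/2}L^{-1/(4m)}$ | $m^{-1/2}L^{-1/(4m-2)}$ |
| $\sqrt{\log L}\le m\le\log L$ | $m^{3/2}L^{-1/(4m)}$ | $m^{3/2}L^{-1/(4m-2)}/\log L$ |
| $\log L\le m\le c\sqrt L$ | $m^2/(\log L)^{1/2}$ | $m^2/(\log L)^{3/2}$ |

*Many weak instruments.* Hold $H$ fixed and let $L\to\infty$, with $m\sim a\log L/\log\log L$. Then $H^\star=(\log L)^{3/2-1/(4a)+o(1)}$. If $a<1/6$, the set $\mathcal C$ shrinks to a point. If $a>1/6$, every valid confidence set has infinite worst-case length.

*Fixed strengths.* If $H\asymp\sqrt n$, the largest tolerable number of teams has order $(n\log L)^{1/4}$, whenever this number lies between $\log L$ and $c\sqrt L$.

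*Two valid instruments.* The upper bounds use no valid instrument, and the lower bounds survive the guarantee that two exist. Such a guarantee changes neither the threshold nor the rate.

*Intermediate spread.* For all $H\ge CH^\star$, the upper and lower bounds agree within a factor $C(m^2\wedge\log L)$. For $H\ge1$, compare $U$ with $\rho/H$. For $H<1$, use Theorem 3.2(c) if $m^2\le\log L$. Otherwise use part (b), together with $H^{-1/(2m-1)}\le L^{1/(4m^2)}\le2$.

## 4. Discussion

Team structure can replace validity as a source of identification. The information comes from differences in strength, and the lower bounds are unaffected by adding a constant to all strengths. Equal strengths, although convenient for analyzing the sorting of instruments, remove this information entirely.

Several limitations remain. We assume normal errors and exactly shared levels. The constants are not optimized, so the theorems give no numerical guidance for ten instruments. The many-team procedure establishes what is statistically possible, and we make no claim that it can be computed efficiently. The upper and lower bounds use opposite extreme eigenvalues of $\mathbf Z^\top\mathbf Z$, so they need not match under strong correlation. Finally, knowing that a fixed fraction of the instruments is valid could improve the rates.

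## Appendix A: Coverage and reduction to two families of lines

### A.1 Coverage

The expected squared Frobenius norm of $\Omega^{-1/2}\hat\Omega\Omega^{-1/2}-\mathbf I$ is $6/(n-3L)\le6/L$. With probability at least $1-\zeta/2$, this norm is therefore at most $CL^{-1/2}$. By Pinsker's inequality, exchanging $\Omega$ and $\hat\Omega$ then changes any of our normal mixtures by at most $CL^{-1/2}$ in total variation.

Let $\mu_0$ be uniform on those $\theta_j$ that belong to the $m$ teams. It is within $L^{-1/2}$ in total variation of the uniform distribution on all the $\theta_j$.

*Few teams.* For $L$ independent random points and a class of sets of VC dimension $V$, the expected maximal deviation of the empirical measure from its mean is at most $C\sqrt{V/L}$. This follows from symmetrization and the entropy bound, and does not require identical distributions (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). The class $\mathcal R$ has finite VC dimension.

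Thus, for a suitable $C_1$, the measure $\mu_0$ passes the test of Section 2.3 with probability at least $1-\zeta$. On this event $\beta\in\mathcal C$. Moreover, each $\beta'\in\mathcal C$ has a measure $\mu'$ with
$$\|(\mu_0-\mu')*\mathcal N(0,\Omega/N)\|_{\mathcal R}\le CL^{-1/2}.$$

*Many teams.* With probability tending to one, every $\theta_j$ lies in its ball. Let $S_0$ be the trace of the true lines. Then $P_0=\mu_0*\mathcal N(0,2\hat\Omega/N)$ belongs to $\mathcal M(S_0)$, and under Assumption 2 it belongs to $\mathcal M_h(S_0)$.

Condition on $\mathbf W^+$ and $\hat\Omega$. By Hoeffding's inequality, every test average is within $t/2$ of its expectation, except with probability at most $2L^{Cm}\exp(-L^{3/5}/2)$. Every average is then within $t$ of its mean under $P_0$. For large $L$, the total failure probability is at most $\zeta$.

On the remaining event $S_0$ is accepted, so $\beta\in\mathcal C$. Also, $S'$ is rejected whenever $\mathcal M_h(S_0)$ is at distance at least $3t$ from $\mathcal M(S')$. Each $\beta'\in\mathcal C$ therefore gives a law in $\mathcal M_h(S_0)$ and a law in $\mathcal M(S')$ at distance below $3t$. Their mixing measures lie within $2/L$ of the true lines and the rival lines, respectively.

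### A.2 Standard coordinates

Fix $\beta'\in\mathcal C$ with $\beta'\ne\beta$, and set
$$x=\frac{\sqrt N\gamma}{2\sigma_\nu},\qquad y=\frac{\sqrt N(\Gamma-\beta\gamma)}{2\sigma_\epsilon},\qquad \delta=\frac{|\beta'-\beta|\sigma_\nu}{\sigma_\epsilon}.$$
After reflecting $x$ if necessary, the true lines are $\{y\in A\}$ and the rival lines are $\{y-\delta x\in B\}$. Enlarge $A$ and $B$ to have exactly $m$ elements each.

In these coordinates $2\Omega/N\preceq\mathbf I$. Total variation and $\|\cdot\|_{\mathcal R}$ are affine invariant and do not increase under convolution. We may therefore add noise until its density is the standard normal density $\varphi$. In the many-team case, also move each mixing measure to the nearest points of its lines. This costs $C/L$ in total variation and leaves the $x$-marginal of the first measure unchanged.

We obtain probability measures $\mu$ on $\{y\in A\}$ and $\mu'$ on $\{y-\delta x\in B\}$ with the following properties.

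**(F) Few teams.** We have $\|(\mu-\mu')*\varphi\|_{\mathcal R}\le CL^{-1/2}$. There is an interval $J$ of length $H/2$ such that $\mu\{x\in J\setminus E\}\ge p/2$ for every union $E$ of at most $m^2+1$ intervals with total length at most $pH/2$.

**(M) Many teams.** We have $\|(\mu-\mu')*\varphi\|_1\le CL^{-1/5}$. Also, $\mu\{x\notin E\}\ge p/2$ for every union $E$ of at most $m^2$ intervals with total length at most $pH/2$.

It remains to bound $\delta$ deterministically.

## Appendix B: Crossings and separating functions

### B.1 Removing crowded crossings

Put
$$w=\frac{pH}{8m^2},\qquad K=\frac2{\delta w}=\frac{16m^2}{p\,\delta H}.$$

**Lemma B.1 (Cartan's lemma for the crossings).** There is a union $E$ of at most $m^2$ intervals, with total length at most $pH/4$, such that
$$\#\{(a,b)\in A\times B:|a-b-\delta x|\le r\}\le Kr\qquad\text{for all }x\notin E,\ r>0. \tag{1}$$

*Proof.* Count the $m^2$ points $(a-b)/\delta$ with multiplicity. Let $E$ be the union of all open intervals $I$ that contain at least $|I|/w$ of them. Each component of $E$ contains one of the points. Any compact subset of $E$ is covered by finitely many such intervals, with no point covered more than twice. Hence $|E|\le2m^2w=pH/4$.

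If $x\notin E$, every interval $(x-u,x+u)$ contains fewer than $2u/w$ of the points. Let $u\downarrow r/\delta$. ∎

In particular, $|a-b-\delta x|\ge1/K$ whenever $x\notin E$.

In case (F), divide $J$ into at most $Cm^2$ pieces of length at most $w/16$. By the pigeonhole principle, there are $x_0\notin E$ and $a_0\in A$ with
$$\mu\{|x-x_0|\le w/16,\ y=a_0\}\ge c/m^3. \tag{2}$$
Call $(x_0,a_0)$ an *anchor*. Repeat the argument after also removing an interval of length $pH/4$ centered at $x_0$. This gives a second anchor $(x_1,a_1)$ with $|x_1-x_0|\ge pH/8$.

### B.2 Deconvolution

For an entire function $G$ on $\mathbb C^k$, $k\in\{1,2\}$, define $\|G\|=\sup_z|G(z)|e^{-|z|^2/100}$.

**Lemma B.2.** Let $F(z)=G(z)\exp(-\sum_iz_i^2/8)$, with $\|G\|<\infty$. For every finite signed measure $\sigma$ on $\mathbb R^k$,
$$\Big|\int F\,d\sigma\Big|\le C\|G\|\int e^{-|z|^2/20}|(\sigma*\varphi)(z)|\,dz, \tag{3}$$
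$$\Big|\int F\,d\sigma\Big|\le C\|G\|\sup_u\Big|\int_{z\le u}(\sigma*\varphi)(z)\,dz\Big|, \tag{4}$$
where $z\le u$ is meant coordinatewise.

*Proof.* Let $\xi,\xi'$ be independent standard normal vectors, and put $f(z)=\mathbb EF(z+i\xi)$. We have
$$|F(z)|\le\|G\|\exp(-0.115|\operatorname{Re}z|^2+0.135|\operatorname{Im}z|^2).$$
Each coordinate of $\xi'+i\xi$ is rotation invariant. The mean-value property therefore gives $f*\varphi(z)=\mathbb EF(z+\xi'+i\xi)=F(z)$.

The displayed bound and Cauchy's estimate on unit circles give, for real $z$,
$$|f(z)|+|\partial_1\cdots\partial_kf(z)|\le C\|G\|e^{-|z|^2/20}.$$
Since $\int F\,d\sigma=\int f\cdot(\sigma*\varphi)$, inequality (3) follows. For (4), substitute $f(z)=(-1)^k\int_{u\ge z}\partial_1\cdots\partial_kf(u)\,du$ and use Fubini's theorem. ∎

**Lemma B.3.** Let $\mu_1,\mu_1'$ be finite positive measures on $\mathbb R$, and let $V$ be a Borel set. Suppose that for each $u\in V$ there is an entire function $G_u$, real on $\mathbb R$, with $G_u(0)=1$ and $\|G_u\|\le M$. Suppose also that $G_u(\cdot-u)$ is nonnegative on the support of $\mu_1$ and nonpositive on that of $\mu_1'$. Then
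$$\mu_1(V)\le CM^2\|(\mu_1-\mu_1')*\varphi\|_1 .$$

*Proof.* Necessarily $M\ge1$. By Cauchy's estimate, $G_u(v)e^{-v^2/8}\ge1/2$ for $|v|\le c/M$. Hence (3) gives
$$\mu_1[u-c/M,u+c/M]\le CM\int e^{-(v-u)^2/20}\,|((\mu_1-\mu_1')*\varphi)(v)|\,dv .$$
Sum over a maximal $c/M$-separated subset of $V$. The exponential weights sum to at most $CM$. ∎

We will also use the following bound. For $u,r\ge0$ and $D\le2m$,
$$(1+ur)^De^{r-r^2/100}\le C^m(1+u\sqrt m)^D. \tag{5}$$
It follows from $1+ur\le(1+u\sqrt m)e^{r/\sqrt m}$.

## Appendix C: Bounded confidence sets above the threshold

This appendix proves Theorem 3.1(a). Write $\bar\delta=\delta\wedge1$. It suffices to prove $\bar\delta\le CU$. Indeed, if $H/H^\star$ is a large enough constant, then $CU<1$ and so $\delta=\bar\delta$.

The constants in the few-team arguments do not depend on $c_0$. We choose $c_0$ so small that each factor $C^m$ arising there and in Appendix D is at most $L^{1/4}$.

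### C.1 Few teams

Translate an anchor to the origin, so that $0\in A$. By (1), the $j$th smallest value of $|b|$, $b\in B$, is at least $j/K$.

Let $s=1\vee w$. Add noise of variance $s^2-1$ to $x$, and divide $x$ by $s$. The noise is again standard normal. The rival lines now have slope
$$\vartheta=\delta s=\max(\delta,2/K).$$
On the segment in (2), we have $y=0$, $|x|\le1/16$ and $|\vartheta x|\le1/(8K)$.

Define
$$P(y)=\prod_{a\in A}(y-a),\qquad Q(v)=\prod_{b\in B}(1-v/b).$$
On that segment $Q(y-\vartheta x)\ge(7/8)^m$. For complex $v$,
$$|Q(v)|\le\prod_{j\le m}(1+K|v|/j)\le e^m(1+K|v|/m)^m. \tag{6}$$

Put $\eta=m\vartheta$. If $\eta>1$, take $G=iQ(y-\vartheta x)^2$. If $\eta\le1$, use the Christoffel–Darboux type quotient
$$G(x,y)=\eta\,Q(y-\vartheta x)\,\frac{Q(y-\vartheta x)-Q(i\eta-\vartheta x)P(y)/P(i\eta)}{y-i\eta}.$$
This is a polynomial, because its numerator vanishes at $y=i\eta$. At real points with $y\in A$, its imaginary part is $Q(y-\vartheta x)^2\eta^2/(y^2+\eta^2)$.

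In both cases $G$ vanishes on the rival lines. Its imaginary part is nonnegative on the true lines and at least $(7/8)^{2m}$ on the anchor segment. Thus (2), (4) and (F) give
$$1\le C^mL^{-1/2}\|G\|. \tag{7}$$

We claim that
$$\|G\|\le C^m(1\wedge\vartheta)\{1+K(1+\vartheta)/\sqrt m\}^{2m}. \tag{8}$$
For $\eta>1$, this follows from (5), (6) and $1\le m(1\wedge\vartheta)$.

For $\eta\le1$, let $r\ge1$, $|x|\le r$ and $|y|=2r$. Then $|y-i\eta|\ge1$. Since $|i\eta-a|\ge\eta$ for each $a$, we have $|P(y)/P(i\eta)|\le(4r/\eta)^m$. Since $K\vartheta\ge2$, inequality (6) gives
$$|Q(i\eta-\vartheta x)|\le(2eK\vartheta)^m(1+r/m)^m .$$
The product of the last two bounds is at most $(8eKr/m)^me^r$. Hence
$$|G(x,y)|\le\eta\,C^me^r(1+Kr/m)^{2m}.$$
The maximum principle extends this bound to $|y|\le2r$, and (5) proves (8).

Let $T=m^{3/2}/(\bar\delta H)$. Then
$$K(1+\vartheta)/\sqrt m\le2+CT,\qquad 1\wedge\vartheta\le\bar\delta(1\vee H)=\frac{m^{3/2}}{T(1\wedge H)}.$$
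By (7), (8) and the choice of $c_0$, we must have $T\ge1$. The same inequalities then give
$$T^{2m-1}\ge C^{-m}\sqrt L\,(1\wedge H).$$
This is the required bound $\bar\delta\le CU$.

### C.2 Many teams

Project both measures onto the unit-variance coordinate $(y-\delta x)/\sqrt{1+\delta^2}$, and put $K'=K\sqrt{1+\delta^2}$. Let $V$ be the projection of $\{x\notin E,\ y\in A\}$. Its mass under the projection of $\mu$ is at least $p/2$.

Fix $u\in V$, and let $b$ run over the projected rival lines, measured from $u$. By (1), at most $K'r$ of them satisfy $|b|\le r$. With $R=400K'$, define
$$G_u(v)=\prod_{|b|\le R}(1-v/b)^2\prod_{|b|>R}(1-v/b)^2e^{2v/b}.$$
This function is nonnegative on $\mathbb R$ and vanishes at each $b$.

The first product has at most $400K'^2$ factors. As in (6), its modulus is at most $\exp(800K'^2+2K'|v|)$. For the second product, use $|(1-z)e^z|^2\le e^{|z|^2}$ and
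$$\sum_{|b|>R}b^{-2}\le\int_R^\infty2r^{-3}K'r\,dr=\frac1{200}.$$
It follows that $\|G_u\|\le\exp(1000K'^2)$.

Lemma B.3 and (M) give $p/2\le C\exp(2000K'^2)L^{-1/5}$, so $K'\ge c\sqrt{\log L}$. Since $K'\le Cm^2/(\bar\delta H)$, we obtain
$$\bar\delta\le\frac{Cm^2}{H\sqrt{\log L}}\le CU .$$
The last step uses $L^{-1/(4m-2)}\ge c$ for $m>c_0\log L$. ∎

## Appendix D: Slow alternation gives the optimal length

This appendix proves Theorem 3.1(b). Its hypothesis ensures that $w\ge16\sqrt{\log L}$.

### D.1 Restricting to a slab

For $x_0\notin E$, let $I=[x_0-w/8,x_0+w/8]$, and let $\xi$ be standard normal. Define two measures on the $y$-axis:
$$\mu_1(\cdot)=\int_{y\in\cdot}\Pr(x+\xi\in I)\,d\mu,\qquad \mu_1'(\cdot)=\int_{y\in\cdot,\ |x-x_0|\le w/4}\Pr(x+\xi\in I)\,d\mu' .$$
Then $(\mu_1-\mu_1')*\varphi$ is the $y$-marginal of the restriction of $(\mu-\mu')*\varphi$ to $I\times\mathbb R$, apart from an error of mass at most
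$$\int\Pr(x+\xi\in I,\ |\xi|>w/8)\,d\mu' .$$
This error is at most $C/L$. The same bound holds for its sum over slabs with bounded overlap.

The measure $\mu_1$ is supported on $A$. It retains at least half of the mass at each point with $|x-x_0|\le w/16$. The measure $\mu_1'$ is supported on
$$B'=B+\delta x_0+[-1/(2K),1/(2K)].$$
By (1), $B'$ is at distance at least $1/(2K)$ from $A$.

### D.2 The alternation polynomial

List the points of $A$ and the intervals of $B'$ from left to right. A *run* is a maximal stretch of one type. Write the number of runs as $D+1$, so that $1\le D\le2m-1$.

Fix $a\in A$. In each run other than the one containing $a$, choose the point nearest to $a$. Label these points $z_1,\dots,z_D$ so that $d_j=|z_j-a|$ is nondecreasing. Set
$$G_a(v)=\prod_{j=1}^D\Big(1-\frac v{z_j-a}\Big).$$
On a run that is $i$ steps from $a$, the function $G_a(\cdot-a)$ is zero or has sign $(-1)^i$. It is therefore nonnegative on $A$ and nonpositive on $B'$.

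The points $a,z_1,\dots,z_j$ come from $j+1$ consecutive runs. They yield at least $\lfloor(j+1)^2/4\rfloor\ge j^2/4$ distinct pairs $(a',b)$ with
$$|a'-b-\delta x_0|\le2d_j+1/(2K)\le3d_j .$$
By (1),
$$d_j\ge\frac{j^2}{12K}. \tag{9}$$

### D.3 Many teams

Euler's product for the hyperbolic sine gives $\prod_{j\ge1}(1+u/j^2)\le e^{4\sqrt u}$. Hence (9) implies
$$\|G_a\|\le\sup_{r\ge0}\exp\big(4\sqrt{12Kr}-r^2/100\big)\le\exp(CK^{2/3}).$$

Apply Lemma B.3 with $V=A$. Sum over a maximal $w/16$-separated set of points $x_0\notin E$. The corresponding slabs have bounded overlap, so (M) gives
$$p/2\le C\exp(CK^{2/3})L^{-1/5}.$$
Thus $K\ge c(\log L)^{3/2}$, and $\delta H\le Cm^2/(\log L)^{3/2}\le C\rho$.

### D.4 Few teams

Here we need one more fact: if almost all lines alternate at two distant strengths, then the true levels must be well spaced.

Put $T=\delta H$. For $x\notin E$, let $D(x)+1$ be the number of runs of $A$ and $B+\delta x$, and put $s(x)=2m-D(x)$. Deleting $s(x)-1$ points leaves a strictly alternating sequence. Therefore, for every $u$,
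$$\big|\#\{a\le u+\delta x\}-\#\{b\le u\}\big|\le s(x).$$

Label the two anchors so that $s=s(x_0)\ge s(x_1)$. Subtracting their two inequalities shows that every interval of the form $(u,u+pT/8]$ contains at most $2s$ points of $A$.

Use the polynomial $G_{a_0}$ at $x_0$, which has degree $2m-s$. At least $j/2$ points of $A$ lie within $d_j$ of $a_0$, so
$$j/2\le2s\{1+16d_j/(pT)\}.$$
For $j\ge8s$, this gives $d_j\ge cjT/s$. For $j<8s$, inequality (9) gives $d_j\ge cj^2T/m^2$. In both cases,
$$\frac1{d_j}\le C\Big(\frac{2m}j\Big)^3\frac s{mT}.$$
Since $\prod_{j\le2m}(2m/j)\le e^{2m}$, inequality (5) yields
$$\|G_{a_0}\|\le C^m\Big(1+\frac s{\sqrt m\,T}\Big)^{2m-s}.$$

By (2), (4) and (F), we have $1\le C^mL^{-1/2}\|G_{a_0}\|$. The choice of $c_0$ forces $s/(\sqrt m\,T)\ge1$. Consequently
$$T\le\frac s{\sqrt m}\,\tau^{1/(2m-s)},\qquad\text{where }\tau=C^mL^{-1/2}\le L^{-1/4}.$$
Now $\frac1{2m-s}\ge\frac1{2m-1}+\frac{s-1}{4m^2}$. Also, $se^{-(s-1)u}\le1+1/u$ for $u>0$. Therefore
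$$T\le\frac{CL^{-1/(4m-2)}}{\sqrt m}\;s\exp\Big\{-\frac{(s-1)\log L}{16m^2}\Big\}\le C\rho .$$
This completes the proof of Theorem 3.1. ∎

## Appendix E: Indistinguishable team structures

This appendix proves Theorem 3.2.

### E.1 Reduction and moment bound

Take $\Omega=\mathbf I$. Since $(\mathbf Z^\top\mathbf Z)^{-1}\succeq N^{-1}\mathbf I$, the data can be simulated from independent $\mathcal N(\theta_j,\mathbf I/N)$ observations. It suffices to treat these observations. Rescale them so that $N=1$ and $h=H$.

In each case we construct two priors, with slopes $0$ and $\delta$, under which the $\theta_j$ are independent. Slope $0$ corresponds to $\Sigma=\mathbf I$. Slope $\delta$ corresponds to $\sigma_\nu=1$ and $\sigma_\epsilon^2=1+\delta^2$.

Suppose that the $\chi^2$ divergence for each observation is at most $1/(100L)$. The two joint laws are then within $0.06$ in total variation. Under the first prior, a valid confidence set contains both slopes with probability at least $1-2\zeta-0.06\ge0.74$. Under one of the two priors, any estimator errs by at least $\delta/2$ with probability at least $0.47$.

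We use the moment bound of Wu and Yang (2020). If $\mu,\mu'$ are compactly supported probability measures and $\mu$ has mean zero, then
$$\chi^2(\mu'*\varphi\,\|\,\mu*\varphi)\le\exp\Big(\frac12\int|z|^2d\mu\Big)\sum_{\mathbf i}\frac{\{\int z^{\mathbf i}\,d(\mu'-\mu)\}^2}{\mathbf i!}, \tag{10}$$
where the sum runs over multi-indices. To see this, bound the denominator below by $\varphi(z)\exp(-\frac12\int|u|^2d\mu)$ using Jensen's inequality, and expand the numerator in Hermite polynomials.

In one dimension, suppose that both measures lie in an interval of length $R=\kappa\sqrt D$, with $\kappa\le1$, and that their moments agree through order $D-1$. After centering, (10) is at most
$$4e^{3R^2/2}R^{2D}/D!\le(7\kappa)^{2D}.$$
The divergence is therefore at most $1/(100L)$ whenever
$$R\le\sqrt D\,L^{-1/(2D)}/70. \tag{11}$$

### E.2 Below the threshold

Let $k=m\wedge\lceil\log L\rceil$, $q=\lfloor m/k\rfloor$ and $R=H/(mq)$. If $H\le cH^\star$, then (11) holds with $D=2k$.

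Under the first prior, draw $\gamma_j$ uniformly from $(0,H)$ and set
$$\Gamma_j=\delta qR\,\lfloor\gamma_j/(qR)\rfloor .$$
At slope $0$ there are $m$ teams.

For the second prior, divide $(0,H)$ into $mq$ cells of length $R$. In each cell, replace the uniform law of $\gamma_j$ by its $k$-point Gauss–Legendre quadrature. This is a probability measure inside the cell with the same first $2k-1$ moments. Keep the same formula for $\Gamma_j$. Then $\Gamma_j-\delta\gamma_j$ takes at most $qk\le m$ values, so there are at most $m$ teams at slope $\delta$.

The coordinate $\Gamma_j$ is constant on each cell. By (11) and joint convexity of $\chi^2$, the divergence per observation is at most $1/(100L)$, whatever the value of $\delta$. Under the first prior, Assumption 2 holds with probability at least $0.94$. Since $0.74-0.06>1/2$, part (a) follows.

### E.3 The vernier construction

Put $\gamma_j=Hj/(2L)$. These strengths satisfy Assumption 2, because an admissible $E$ covers at most $3pL$ of them. The same is true after arbitrary changes of sign.

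For an integer $1\le\ell\le m$, let
$$s=m-\ell+1,\qquad q=\lfloor m/\ell\rfloor,\qquad\Delta=\frac{L^{-1/(4\ell-2)}}{70\sqrt\ell},$$
and define the level sets
$$A=\{(is+r)\Delta:0\le i<q,\ 0\le r<\ell\},\qquad B=\{r\Delta:-s<r<\ell\}.$$
Each has at most $m$ elements. Take $0<\delta\le\min(1,qs\Delta/H)$.

For each $j$, write $\delta\gamma_j=(is+i'+f)\Delta$, with integers $0\le i<q$ and $0\le i'<s$, and with $0\le f<1$. For every $0\le r<\ell$,
$$(is+r)\Delta\in A,\qquad(is+r+f)\Delta\in B+\delta\gamma_j .$$
If $f=0$, give $\Gamma_j$ the value $is\Delta$ under both priors.

Otherwise these are $2\ell$ alternating points $u_1<\dots<u_{2\ell}$, in an interval of length at most $\ell\Delta$. The divided-difference weights $\prod_{r'\ne r}(u_r-u_{r'})^{-1}$ alternate in sign and annihilate all polynomials of degree at most $2\ell-2$. Their normalized positive and negative parts give a law on $A$ and a law on $B+\delta\gamma_j$ whose moments agree through that order. Use these as the two priors for $\Gamma_j$. Condition (11) holds with $D=2\ell-1$.

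It remains to choose $\ell$ so that $qs\Delta\ge c\rho$.

- If $m\ge2\lceil\log L\rceil$, take $\ell=\lceil\log L\rceil$. Then $qs\Delta\ge cm^2/(\log L)^{3/2}\ge c\rho$.
- Otherwise take $s=1+\lfloor\min\{m^2/\log L,(m-1)/2\}\rfloor$. Then $s\ge c(1+m^2/\log L)$ and
$$\frac1{4\ell-2}-\frac1{4m-2}\le\frac{s-1}{m^2}\le\frac1{\log L}.$$
Thus $\Delta\ge cm^{-1/2}L^{-1/(4m-2)}$, and again $qs\Delta\ge c\rho$.

This proves part (b).

### E.4 Spread below one standard error

Let $H\le1$ and $D=2m-1$, and put
$$\kappa=c\min\{H,(LH^2)^{-1/(2D)}\},\qquad\Delta=\kappa/\sqrt m,\qquad\delta=\Delta/H .$$
Let $A=B$ be the $m$-term arithmetic progression with step $\Delta$, centered at zero. For $\gamma_j=Hj/(2L)$, the sets $A$ and $B+\delta\gamma_j$ alternate completely. Construct the two laws of $\Gamma_j$ as in Section E.3. Both are supported in $[-R,R]$, where $R=\kappa\sqrt D$.

Now multiply each $\theta_j$ by an independent uniform sign. Both assumptions are preserved. The moments of $\gamma^i\Gamma^l$ under the two priors can differ only if $l\ge D$ and $i+l$ is even. In particular, $l=D$ forces $i\ge1$. Each difference is at most $2H^iR^l$, so (10) is at most
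$$Ce^{3R^2/2}\Big(H^2+\frac{R^2}{D+1}\Big)\frac{R^{2D}}{D!}\le CH^2(7\kappa)^{2D}\le\frac1{100L}$$
for small enough $c$. This proves part (c).

### E.5 Adding valid instruments

In any of these constructions, replace $2v\le\sqrt L$ instruments by fixed points that are the same under both priors. Put $v$ of them on $\Gamma=0$ and $v$ on $\Gamma=\delta\gamma$. Each prior now has at least $v$ valid instruments and still satisfies Assumption 1. The divergence does not increase. Assumption 2 is preserved, because each verification of it left at least $0.15L$ strengths uncovered. ∎
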